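# When Error Feedback Is Statistically Free: Curvature Regularity and a Sharp Horizon for Arbitrary Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback (EF) removes compression from the leading term of the training error. For the test error, the available bound for general contractive compressors contains a term of order $T^{-1/4}$ unless the data are interpolated, and this term dominates the statistical rate. We prove that a Hölder continuous Hessian makes compression a lower-order effect. For convex smooth losses, a bounded number of passes and subexponential dimension, DiLoCo-EF has the same population risk as its uncompressed counterpart up to $o(T^{-1/2})$. This holds on each problem, without interpolation, for every deterministic contractive compressor, including Top-k, and for randomized ones under a moment condition. The proof shows that compression displaces the model along empirically flat directions, and that flatness generalizes. With $M$ workers, $H$ local steps, contraction $\alpha$ and a Lipschitz Hessian, the rate $O((MHT)^{-1/2})$ holds once $T\gtrsim(MH)^{11}/\alpha^{12}$. For $H=1$, a lower bound shows that this horizon is necessary over the class of contractive compressors, up to logarithmic factors. We determine the horizon for every order of smoothness in $(2,4]$ and show that the equivalence fails in exponential dimension.

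## 1 Introduction

Distributed training saves communication by compressing messages and by sending them less often. Error feedback [19] stores what the compressor discards and transmits it later. DiLoCo [6] lets workers take several steps between exchanges. Their combination, DiLoCo-EF, minimizes the training loss at the uncompressed rate once the number of rounds $T$ exceeds a horizon of order $(MH)^3/\alpha^4$ [12].

Liang et al. [12] asked whether the test loss behaves in the same way. They proved an $O((MHT)^{-1/2})$ excess risk when the optimal population risk is zero. When it is positive, their generalization bound contains a compression term of order $T^{-1/4}$, far above the error $T^{-1/2}$ of uncompressed training.

That term measures how far compression can move the model. A contractive compressor may be discontinuous, so two runs on almost the same data can hold unrelated buffers. Our lower bound shows that a displacement of order $T^{-1/4}$ occurs even for infinitely differentiable losses. A better estimate of the distance therefore cannot settle the question.

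*When does error feedback with an arbitrary compressor have the test error of uncompressed training?*

We answer this by studying the direction of the displacement. We couple the compressed run with minibatch SGD on the same data. Co-coercivity shows that the empirical risk is nearly flat along the difference between the two runs. This direction can depend on the data in an arbitrary way, so we transfer flatness to the population in all directions at once, using only the stability of SGD. Convexity then shows that the two averaged outputs have almost the same risk.

Table 1 summarizes the guarantees.

- **Curvature generalizes** (Section 4.2). Along the SGD trajectory, the population Hessian is bounded by a multiple of the empirical Hessian plus a small error. The dimension enters only through its logarithm.
- **Compression is free to first order** (Section 4.3). The compressed and uncompressed population risks differ by $o(T^{-1/2})$, so even the coefficient of $T^{-1/2}$ is unchanged. The same holds for the generalization gaps.
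- **The horizon is sharp** (Section 4.4). For smoothness of order $2+\nu$ with $0<\nu\le2$ and $H=1$, the uncompressed rate is reached at $T\approx M^{3+8/\nu}\alpha^{-4-8/\nu}$. This is polynomially later than for the training loss, and tuning the stepsize does not close the gap.

**Table 1:** Test-error guarantees for DiLoCo-EF with general contractive compressors and convex smooth losses.

| Additional assumption | Guarantee at fixed $M,H,\alpha$ | Horizon for the rate $(MHT)^{-1/2}$ |
|---|---|---|
| None [12] | Compression term $O(T^{-1/4})$ | Not obtained |
| Interpolation [12] | Excess risk $O(T^{-1/2})$ | $(MH)^3\alpha^{-4}$ |
| Lipschitz Hessian | Uncompressed risk $\pm\,O(T^{-7/12})$ | $(MH)^{11}\alpha^{-12}$ † |
| Lipschitz third derivative | Uncompressed risk $\pm\,O(T^{-5/8})$ | $(MH)^{7}\alpha^{-8}$ † |
| Generalized self-concordance | Uncompressed risk $\pm\,O(T^{-3/4+\varepsilon})$ | $((MH)^3\alpha^{-4})^{1+\varepsilon}$ |

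The last three rows follow from Corollary 4.10, for any fixed $\varepsilon>0$. † Necessary for $H=1$, up to logarithmic factors (Corollary 4.13).

## 2 Related work

**Compression and error feedback.** Convergence proofs for EF use a virtual iterate [10, 21], an instance of perturbed-iterate analysis [13]. Recent work gives tight optimization analyses [3]. Such results bound the population risk directly when every gradient uses a new example, but not when examples are reused. Xu and Huang [24] study the uniform stability of a modified feedback rule. The closest work is [12]. We use its algorithm and its idea of absorbing the gradient–buffer cross term by co-coercivity, and we additionally keep the dissipated energy. Third-order smoothness has previously been used to improve optimization bounds for local methods [25].

**Stability and generalization.** Stability bounds for SGD appear in [9, 11]. Our block estimate extends the comparison with population gradient descent of Amir, Livni and Srebro [1]. Block decompositions also underlie sharp bounds for uniformly stable algorithms [5]. Comparisons of empirical and population Hessians are standard for self-concordant losses [2, 14]. Here the comparison is made at a data-dependent point and under a weaker assumption.

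**Overfitting in convex learning.** Our lower bound uses directions that are flat on the sample and curved in the population, following Shalev-Shwartz et al. [20] and Feldman [7]. Recording the sample in the iterate is a device from nonsmooth lower bounds [18, 23]. The motion along a valley of minimizers is related to the drift caused by label noise [4] and anticorrelated noise [16].

## 3 Preliminaries

We describe the learning problem, the algorithm and the reference runs used in the analysis.

### 3.1 Problem formulation

Worker $m\in[M]$ holds $N$ examples $\xi_{n,m}\sim\mathcal D_m$, and all examples are independent. For $x\in\mathbb R^d$, define

$$F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f(x;\xi),\qquad F=\frac1M\sum_mF_m,\qquad F_{\mathcal S}(x)=\frac1{MN}\sum_{n,m}f(x;\xi_{n,m}).$$

The risk $F$ is finite and has a minimizer $x^\star$. The initial point is deterministic, with $\|x_0-x^\star\|\le R$. For a random vector we write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

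### 3.2 Algorithm

**Definition 3.1 (Contractive compressor).** A possibly randomized map $\mathcal C$ is $\alpha$-contractive of order $q\ge2$ if $\mathbb E\|x-\mathcal C(x)\|^q\le(1-\alpha)\|x\|^q$ for all $x$.

Order 2 is the usual condition. It implies every higher order when $\|x-\mathcal C(x)\|\le\|x\|$ almost surely. This covers Random-k and all deterministic contractive compressors. Any other compressor of order 2 acquires this property if it sends zero whenever its residual would be longer than its input.

In round $t$, each worker draws $H$ fresh, independent, uniform indices $i^{(m)}_{t,h}\in[N]$. Let $f^{(m)}_{t,h}$ be the corresponding losses. Starting from $e_0^{(m)}=0$, DiLoCo-EF performs

$$x^{(m)}_{t,0}=x_t,\qquad x^{(m)}_{t,h+1}=x^{(m)}_{t,h}-\eta_l\nabla f^{(m)}_{t,h}(x^{(m)}_{t,h}),\qquad X_t^{(m)}=x_t-x^{(m)}_{t,H}+e^{(m)}_t,$$

$$e^{(m)}_{t+1}=X_t^{(m)}-\mathcal C(X_t^{(m)}),\qquad x_{t+1}=x_t-\frac\eta M\sum_m\mathcal C(X_t^{(m)}).$$

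Each message is compressed once, with fresh randomness. The output is $\bar x_T=T^{-1}\sum_{t<T}x_t$. Single-node EF-SGD is the case $M=H=\eta=1$. We write $\bar x_T^{\rm FP}$ for the output with $\mathcal C(x)=x$ and the same data and indices.

Let $\beta=\eta\eta_lH$ be the effective stepsize, let $\tau=\beta T$, and let $\operatorname{avg}$ denote the average over $(m,h)$. The virtual iterate $\hat x_t=x_t-\frac\eta M\sum_me_t^{(m)}$ satisfies

$$\hat x_{t+1}=\hat x_t-\beta\operatorname{avg}\nabla f^{(m)}_{t,h}(x^{(m)}_{t,h}).\tag{1}$$

### 3.3 Stability and generalization

The *reference run* is minibatch SGD with the same indices:

$$y_0=x_0,\qquad y_{t+1}=y_t-\beta\nabla\phi_t(y_t),\qquad\phi_t=\operatorname{avg}f^{(m)}_{t,h}.$$

Its time average is $\bar y_T$. For $I\subseteq[N]\times[M]$, replace $f(\cdot;\xi_{n,m})$ by $F_m$ whenever $(n,m)\in I$. This gives minibatch losses $\phi_t^I$ and a run $y_t^I$ that is independent of the examples in $I$. The distance $\|y_t-y^I_t\|$ measures stability under removal of a block.

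## 4 Main results

Section 4.1 states the assumptions. Section 4.2 gives three estimates, which Section 4.3 combines into the risk comparison. Section 4.4 contains the lower bound. All proofs are in Appendices A and B.

### 4.1 Assumptions

**Assumption 4.1 (Convexity and smoothness).** Each $f(\cdot;\xi)$ is twice continuously differentiable, with $0\preceq\nabla^2f(x;\xi)\preceq LI_d$.

**Assumption 4.2 (Noise and heterogeneity).** For all $m$ and $x$, almost surely in $\xi\sim\mathcal D_m$, we have $\|\nabla f(x;\xi)-\nabla F_m(x)\|\le\sigma$ and $\|\nabla F_m(x)-\nabla F(x)\|\le\zeta$.

**Assumption 4.3 (Curvature regularity).** For some $\nu>0$ and $Q\ge0$, and all $x,y,\xi$,

$$\nabla^2f(x;\xi)\preceq2\nabla^2f(y;\xi)+Q\|x-y\|^\nu I_d.$$

*Remark 4.4 (Scope of the assumptions).* Assumption 4.3 holds in three standard cases.

1. The Hessian is $\nu$-Hölder with $0<\nu\le1$.
2. The third derivative is $(\nu-1)$-Hölder with $1<\nu\le2$. Taylor's formula gives $\nabla^2f(x)+\nabla^2f(2y-x)\preceq2\nabla^2f(y)+Q\|x-y\|^\nu I_d$, and convexity lets us drop the second matrix. This is the argument behind Glaeser's inequality [8].
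3. The loss satisfies $\nabla^2f(x)\preceq e^{c\|x-y\|}\nabla^2f(y)$, as logistic regression with bounded features does [2]. Every $\nu>0$ is then allowed, with $Q=L(c/\log2)^\nu$.

Gradients need not be bounded. For $N\ge2$, the almost-sure bounds of [12] imply Assumption 4.2 up to a constant. Indeed, a sample can split almost evenly between neighborhoods of any two possible gradient values, so a bound on its variance bounds their distance. The heterogeneity bound follows by taking expectations.

### 4.2 Stability analysis

Put $q=2+\nu$. In Theorems 4.5–4.9, Assumptions 4.1–4.3 hold, the compressor is $\alpha$-contractive of order $q$, and

$$\eta\ge1,\qquad L\tau\ge1,\qquad L^3\beta^3T\le\frac{\alpha^2}{36q^2}.\tag{2}$$

These conditions imply $L\beta\le1/2$. The symbol $\lesssim$ hides constants that depend only on $\nu$. Define

$$\mathcal R_0=\frac{R^2}\tau+\frac{\beta\sigma^2}{MH}+\frac{\tau\sigma^2}{MN},\qquad\Gamma=\sqrt{\tau\mathcal R_0},\qquad G=\sigma+\zeta+L\Gamma,$$

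$$r^2=\frac{L\beta^3TG^2}{\alpha^2},\qquad\Xi=\min_{k\in[N]}\left\{\frac{L\log(2d)}{Mk}+Q\Gamma^\nu\Big(\frac kN\Big)^{\nu/2}\right\}.$$

Here $\mathcal R_0$ is the usual risk bound for SGD, $r$ bounds the displacement from the reference run, and $\Xi$ bounds the statistical error in the Hessian.

**Theorem 4.5 (Block stability).** For every $I$ and $t\le T$,

$$\|y_t-y_t^I\|_{L^q}\lesssim\Gamma\sqrt{\frac{|I|}{MN}}+\beta\sigma.$$

Moreover, $T^{-1}\sum_{t<T}\mathbb EF(y_t)-F(x^\star)\le2\mathcal R_0$.

**Theorem 4.6 (Generalization of curvature).** For every $t\le T$ there is a random variable $\Lambda_t\ge0$ such that

$$\nabla^2F(y_t)\preceq8\nabla^2F_{\mathcal S}(y_t)+\Lambda_tI_d,\qquad\|\Lambda_t\|_{L^{q/\nu}}\lesssim\Xi+Q(\beta\sigma)^\nu.$$

**Theorem 4.7 (Displacement along flat directions).** The difference $u_t=x_t-y_t$ satisfies

$$\max_{t<T}\|u_t\|_{L^q}\lesssim r,\qquad\frac1T\sum_{t<T}\mathbb E\langle u_t,\nabla^2F_{\mathcal S}(y_t)u_t\rangle\lesssim\frac{r^2}\tau+Qr^q.$$

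*Remark 4.8 (Distance and direction).* At $\beta\asymp T^{-1/2}$, the radius $r$ is of order $T^{-1/4}$, like the compression term of [12]. Smoothness alone bounds the curvature along $u_t$ by $Lr^2$, which is still of leading order. Theorem 4.7 makes it $o(r^2)$. Since Theorem 4.6 is a matrix inequality, it applies to $u_t$ however unstable that direction is.

### 4.3 Generalization analysis

**Theorem 4.9 (Risk comparison).** For every $K\ge1$,

$$\mathbb E\,|F(\bar x_T)-F(\bar x_T^{\rm FP})|\lesssim\frac{\mathcal R_0}K+K\Big(\frac1\tau+\Xi\Big)r^2+K^{1+\nu}Qr^{2+\nu}.\tag{3}$$

The excess risk satisfies

$$\mathbb EF(\bar x_T)-F(x^\star)\lesssim\mathcal R_0+\Big(\frac1\tau+\Xi\Big)r^2+Qr^{2+\nu}.\tag{4}$$

If an empirical minimizer satisfies $\mathbb E\|x_0-x^\star_{\mathcal S}\|^2\le R^2$, then (3) also holds with $F$ replaced by $F_{\mathcal S}$ or by the gap $F-F_{\mathcal S}$.

We now use the stepsize schedule of [12] and define the horizon

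$$T_\nu=(MH)^{3+8/\nu}\,\alpha^{-4-8/\nu}.$$

**Corollary 4.10 (No first-order compression penalty).** Suppose Assumptions 4.1–4.3 hold and $\mathcal C$ is $\alpha$-contractive of order $q$. Let $\eta=\sqrt{MH}$, $\eta_l=c_l/(H\sqrt T)$ and $HT\le PN$, where $P\ge1$. If $T\ge CT_\nu$ and $\log(2d)\le\sqrt{MHT}$, then

$$\mathbb EF(\bar x_T)-F(x^\star)\le\frac C{\sqrt{MHT}},\qquad\mathbb E\,|F(\bar x_T)-F(\bar x_T^{\rm FP})|\le\frac C{\sqrt{MHT}}\Big(\frac{T_\nu}T\Big)^{\frac\nu{8+4\nu}}.$$

The constant $C$ depends only on $L,Q,\nu,\sigma,\zeta,R,c_l$ and, polynomially, on $P$. If these quantities and $M,H,\alpha$ are fixed, the weaker condition $\log d=o(T)$ already gives a difference of $o(T^{-1/2})$.

*Remark 4.11 (Statistical rate).* With $HT\asymp N$, the excess risk is $O((MN)^{-1/2})$, the minimax rate for a learner holding all the data [15]. Since (3) compares every compressor with the same run, the risks obtained with any two compressors also agree to first order.

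### 4.4 Lower bounds

The term $r^{2+\nu}$ in (4) determines the horizon. It cannot be improved, and some restriction on the dimension is necessary.

**Theorem 4.12 (Matching compression penalty).** There are universal constants $C_0,c_0>0$ with the following property. Let $0<\nu\le2$, $H=\eta=1$, $M\ge2$ and $\alpha\le1/2$. Suppose

$$\frac{C_0}N\le\beta\le\frac1{C_0},\qquad\tau^3\ge C_0MT,\qquad T\ge C_0N\log(2MN),$$

and put $r_*^2=\min\{1,\beta^3T/\alpha^2\}\cdot\min\{1,\beta^2T/M\}$.

(a) There are a problem in dimension $50MN+3$ and a deterministic compressor, $\alpha$-contractive of every order, such that

$$\mathbb EF(\bar x_T)-F(x^\star)\ge c_0r_*^{2+\nu},\qquad\mathbb EF(\bar x^{\rm FP}_T)-F(x^\star)\le C_0\Big(\frac1{MN}+\frac1{\tau^2}\Big).$$

The losses are nonnegative and fall under case 1 or 2 of Remark 4.4. Assumptions 4.1–4.3 hold with $L,Q,\sigma,\zeta,R\le C_0$.

(b) In dimension $2^{O(MN)}$, the same statement holds with lower bound $c_0r_*^2$.

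**Corollary 4.13 (Necessity of the horizon).** Take $\nu,H,\eta,M,\alpha$ as in Theorem 4.12, and let $N$ exceed a universal constant. Suppose $T=\lceil C_0N\log(2MN)\rceil\le T_\nu$. For every $\beta\le1/C_0$, some problem and compressor of the class in part (a) have

$$\mathbb EF(\bar x_T)-F(x^\star)\gtrsim\frac{\Pi^{1/11}}{\sqrt{MT}},\qquad\Pi=\min\big\{(T_\nu/T)^{\nu/4},\sqrt{MT}\big\}.$$

*Remark 4.14 (What is sharp).* At $\beta\asymp\sqrt{M/T}$ and under (2), with logarithmically many passes, $r_*$ and $r$ agree up to logarithmic factors. Corollaries 4.10 and 4.13 thus locate the horizon up to such factors. Part (b) gives a penalty of order $T^{-1/2}$ at fixed $M$ and $\alpha$, so first-order equivalence fails in exponential dimension. The compressor in the lower bound is built for the problem, and a specific compressor such as Top-k may have a shorter horizon. We do not claim that the remainder exponent $\nu/(8+4\nu)$ is optimal.

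## 5 Conclusion

For convex losses with regular curvature, error feedback preserves the population risk of uncompressed training to first order. The compressor needs no continuity or unbiasedness, and the data need not be interpolated. In the worst case, the test error reaches this regime later than the training error, at a horizon determined by the smoothness of the Hessian. The horizon for Top-k itself, the effect of general smoothness beyond order four, and non-convex losses remain open.

## A Technical lemmas

For a convex $L$-smooth function, let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We use the standard inequalities

$$D_f(x,y)\ge\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2L},\qquad D_f(x,y)\le2D_f(x',y)+L\|x-x'\|^2.\tag{5}$$

The first implies co-coercivity and the nonexpansiveness of gradient steps. The second holds because $D_f(\cdot,y)$ is nonnegative and $L$-smooth.

**Lemma A.1 (Vector concentration [17, Theorem 3.5]).** If $Y_1,\dots,Y_n$ are independent centered Euclidean vectors of norm at most $\sigma$, then $\mathbb P(\|\sum_iY_i\|\ge u)\le2e^{-u^2/(2n\sigma^2)}$. In particular, $\|\sum_iY_i\|_{L^q}\lesssim\sigma\sqrt n$.

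**Lemma A.2 (One-sided matrix concentration).** Let $Y_1,\dots,Y_n$ be independent matrices with $0\preceq Y_i\preceq LI_d$ and average $\bar Y$. Then $W=\max\{0,\lambda_{\max}(\mathbb E\bar Y-2\bar Y)\}$ satisfies $\|W\|_{L^{q/\nu}}\lesssim L\log(2d)/n$.

*Proof.* By [22, Lemma 3.4], independent symmetric matrices $A_i$ satisfy

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iA_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{A_i}\Big).$$

Since $e^{-x}\le1-x/2$ on $[0,1]$ and $\log x\le x-1$, we have $\log\mathbb Ee^{-Y_i/L}\preceq-\mathbb EY_i/(2L)$. Apply the inequality to the matrices $-Y_i/L$ and the constant matrix $n\mathbb E\bar Y/(2L)$. The right side is at most $d$, so $\mathbb P(W>2Lu/n)\le de^{-u}$. Integrating this tail proves the claim. □

## B Proofs of the main results

Let $\mathcal F_t$ contain the data and all draws before round $t$. Assumptions 4.1 and 4.3 are preserved by averaging, so they hold for all empirical and population risks.

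### B.1 Proof of Theorem 4.5

*Block stability.* The claim is trivial if $\sigma=0$. Otherwise put $\theta=|I|/(MN)$ and

$$\delta_t=y_t-y_t^I,\qquad d_t=\nabla\phi_t(y_t)-\nabla\phi_t(y_t^I),\qquad n_t=\nabla\phi_t(y_t^I)-\nabla\phi_t^I(y_t^I).$$

Then $\delta_{t+1}=\delta_t-\beta d_t-\beta n_t$ and $\|n_t\|\le\sigma$. Co-coercivity gives

$$\|\delta_{t+1}\|^2\le\|\delta_t\|^2+Y_t,\qquad Y_t=-2\beta\langle\delta_t,n_t\rangle+2\beta^2\|n_t\|^2.$$

Given $\mathcal F_t$, the variance of $n_t$ is at most $\theta\sigma^2/(MH)$, and its mean is

$$\bar n_t=\frac1{MN}\sum_{(n,m)\in I}\big[\nabla f(y_t^I;\xi_{n,m})-\nabla F_m(y_t^I)\big].$$

The point $y_t^I$ is independent of the examples in this sum. Lemma A.1 therefore gives $\|\bar n_t\|_{L^q}\lesssim b$, where $b=\sigma\sqrt{\theta/(MN)}$.

Let $V_t=\|\delta_t\|^2+\beta^2\sigma^2$. We have $0<V_{t+1}\le V_t+Y_t$ and $|Y_t|\le3\beta\|n_t\|\sqrt{V_t}\le3V_t$. On $[-1,3]$, $(1+u)^{q/2}\le1+qu/2+C_qu^2$. Hence

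$$\mathbb E[V_{t+1}^{q/2}\mid\mathcal F_t]\le V_t^{q/2}+q\beta V_t^{(q-1)/2}\|\bar n_t\|+C_q'\beta^2V_t^{q/2-1}\Big(\|\bar n_t\|^2+\frac{\theta\sigma^2}{MH}\Big).$$

Set $A=\max_{t\le T}\|\sqrt{V_t}\|_{L^q}$, which is finite. Summing and applying Hölder's inequality gives

$$A^q\lesssim(\beta\sigma)^q+\tau bA^{q-1}+\tau\beta\Big(b^2+\frac{\theta\sigma^2}{MH}\Big)A^{q-2}.$$

It follows that $A\lesssim\beta\sigma+\tau b+\sigma\sqrt{\tau\beta\theta/(MH)}\lesssim\beta\sigma+\Gamma\sqrt\theta$.

*Reference risk.* By (5) and $L\beta\le1/2$,

$$\|y_{t+1}-x^\star\|^2\le\|y_t-x^\star\|^2-2\beta[\phi_t(y_t)-\phi_t(x^\star)]+2\beta^2\|\nabla\phi_t(x^\star)\|^2.\tag{6}$$

The last squared norm has mean at most $\sigma^2/(MH)+\sigma^2/(MN)$. Thus

$$\frac1T\sum_{t<T}\mathbb EF_{\mathcal S}(y_t)-F(x^\star)\le\frac{R^2}{2\tau}+\frac{\beta\sigma^2}{MH}+\frac{\beta\sigma^2}{MN}.$$

For $I=\{(n,m)\}$, nonexpansiveness gives $\mathbb E\|\delta_t\|\le\beta\sum_{i<t}\mathbb E\|n_i\|\le\tau\sigma/(MN)$. The function $F_m-f(\cdot;\xi_{n,m})$ is $\sigma$-Lipschitz and has mean zero at $y_t^I$. Averaging over $(n,m)$ gives $\mathbb E[F(y_t)-F_{\mathcal S}(y_t)]\le\tau\sigma^2/(MN)$. The two bounds add to at most $2\mathcal R_0$. □

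### B.2 Proof of Theorem 4.6

Let $k$ attain the minimum in $\Xi$, and partition $[N]$ into blocks $B$ with $k\le|B|<2k$. For $I=B\times[M]$, let $F_I$ be the average loss over $I$ and put $a_I=Q\|y_t-y_t^I\|^\nu$.

Conditionally on $y_t^I$, the matrix $\nabla^2F_I(y_t^I)$ averages $M|B|$ independent matrices and has mean $\nabla^2F(y_t^I)$. Let $W_I$ be the variable from Lemma A.2. Using Assumption 4.3 before and after that lemma,

$$\begin{aligned}\nabla^2F(y_t)&\preceq2\nabla^2F(y_t^I)+a_II_d\\&\preceq4\nabla^2F_I(y_t^I)+(2W_I+a_I)I_d\\&\preceq8\nabla^2F_I(y_t)+(2W_I+5a_I)I_d.\end{aligned}$$

Average over blocks with weights $|B|/N$, and let $\Lambda_t$ be the resulting average of $2W_I+5a_I$. Lemma A.2 bounds $W_I$. Theorem 4.5 gives $\|a_I\|_{L^{q/\nu}}\lesssim Q(\Gamma\sqrt{k/N}+\beta\sigma)^\nu$. The triangle inequality completes the proof. □

### B.3 Proof of Theorem 4.7

*Energy estimate.* Let $\delta_t=\hat x_t-y_t$. Suppressing the indices $(t,m,h)$, write $f=f^{(m)}_{t,h}$, $x'=x^{(m)}_{t,h}$ and

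$$\varepsilon=x'-\hat x_t,\qquad g=\nabla f(x')-\nabla f(y_t),\qquad a=\langle g,x'-y_t\rangle\ge\|g\|^2/L.$$

By (1), Jensen's inequality and $2\langle g,\varepsilon\rangle\le\|g\|^2/(2L)+2L\|\varepsilon\|^2$,

$$\begin{aligned}\|\delta_{t+1}\|^2&\le\|\delta_t\|^2+\beta\operatorname{avg}\big[-2a+2\langle g,\varepsilon\rangle+\beta\|g\|^2\big]\\&\le\|\delta_t\|^2-\beta\operatorname{avg}a+2L\beta\operatorname{avg}\|\varepsilon\|^2.\end{aligned}$$

Let $\rho=\max_{t,m,h}\|\varepsilon\|_{L^q}$. Summing from $\delta_0=0$ and using $L\tau\ge1$ gives

$$\|x'-y_t\|_{L^q}\le(1+\sqrt{2L\tau})\rho\le3\sqrt{L\tau}\,\rho,\qquad\frac1T\sum_{t<T}\mathbb E\operatorname{avg}a\le2L\rho^2.\tag{7}$$

*Size of the perturbation.* Let $G_*=\max_{t,m,h}\|\nabla f(x')\|_{L^q}$, which is finite by induction over the steps. Contractivity gives

$$\|e^{(m)}_{t+1}\|_{L^q}\le(1-\alpha/q)\big(\|e^{(m)}_t\|_{L^q}+\eta_lHG_*\big).$$

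Hence $\|e_t^{(m)}\|_{L^q}\le(q/\alpha-1)\eta_lHG_*$. Also $\|x'-x_t\|_{L^q}\le\eta_lHG_*\le\beta G_*$, so $\rho\le q\beta G_*/\alpha$.

For $I=[N]\times[M]$, the run $y^I_t$ is gradient descent on $F$ and stays within distance $R$ of $x^\star$. Theorem 4.5 therefore gives $\|y_t-x^\star\|_{L^q}\lesssim\Gamma+\beta\sigma$. By Assumption 4.2, (7) and (2),

$$G_*\le\sigma+\zeta+L\max_t\|y_t-x^\star\|_{L^q}+3L\sqrt{L\tau}\,\rho\le C_\nu G+\tfrac12G_*.$$

Thus $G_*\lesssim G$ and $L\tau\rho^2\lesssim r^2$. Taking $h=0$ in (7) proves the first claim.

*Flatness.* Assumption 4.3 gives

$$D_f(x_t,y_t)=\int_0^1(1-\lambda)\langle u_t,\nabla^2f(y_t+\lambda u_t)u_t\rangle\,d\lambda\ge\tfrac14\big[\langle u_t,\nabla^2f(y_t)u_t\rangle-Q\|u_t\|^q\big].$$

By (5) and $D_f(x',y_t)\le a$, the left side is at most $2a+L\|x_t-x'\|^2$, and $\|x_t-x'\|_{L^q}\le2\rho$. Both $u_t$ and $y_t$ are $\mathcal F_t$-measurable, and $\mathbb E[\operatorname{avg}\nabla^2f(y_t)\mid\mathcal F_t]=\nabla^2F_{\mathcal S}(y_t)$. Averaging and using (7),

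$$\frac1T\sum_{t<T}\mathbb E\langle u_t,\nabla^2F_{\mathcal S}(y_t)u_t\rangle\le32L\rho^2+Q\max_t\mathbb E\|u_t\|^q\lesssim\frac{r^2}\tau+Qr^q.\qquad\square$$

### B.4 Proofs of Theorem 4.9 and Corollary 4.10

*Proof of Theorem 4.9.* Hölder's inequality gives $\mathbb E[\Lambda_t\|u_t\|^2]\le\|\Lambda_t\|_{L^{q/\nu}}\|u_t\|^2_{L^q}$. Since $\beta\sigma\le r$, Theorems 4.6 and 4.7 imply

$$\frac1T\sum_{t<T}\mathbb E\langle u_t,\nabla^2F(y_t)u_t\rangle\lesssim\Big(\frac1\tau+\Xi\Big)r^2+Qr^q.\tag{8}$$

We now extend the displacement by a factor $K$ in both directions. Put $\bar u=\bar x_T-\bar y_T$. Secant slopes of a convex function increase, so

$$\frac{F(\bar y_T)-F(\bar y_T-K\bar u)}K\le F(\bar x_T)-F(\bar y_T)\le\frac{F(\bar y_T+K\bar u)-F(\bar y_T)}K.$$

Using $F\ge F(x^\star)$ and then Jensen's inequality,

$$|F(\bar x_T)-F(\bar y_T)|\le\frac1{KT}\sum_{t<T}\big[F(y_t+Ku_t)+F(y_t-Ku_t)-2F(x^\star)\big].$$

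The linear terms cancel when each summand is expanded around $y_t$. By Assumption 4.3, the summand is at most

$$2[F(y_t)-F(x^\star)]+2K^2\langle u_t,\nabla^2F(y_t)u_t\rangle+QK^q\|u_t\|^q.$$

Theorems 4.5 and 4.7 and (8) now bound $\mathbb E|F(\bar x_T)-F(\bar y_T)|$ by the right side of (3). The identity is also $\alpha$-contractive, so the same bound holds for $\bar x_T^{\rm FP}$. The triangle inequality gives (3). Taking $K=1$ and adding $\mathbb EF(\bar y_T)-F(x^\star)\le2\mathcal R_0$ gives (4).

For the empirical risk, (6) with comparator $x^\star_{\mathcal S}$ bounds the average empirical suboptimality of $y_t$ by $\mathcal R_0$. The same argument applies, with Theorem 4.7 in place of (8). □

*Proof of Corollary 4.10.* Here constants may depend on the quantities listed in the corollary. Put

$$\epsilon=(MHT)^{-1/2},\qquad r_1=(MH)^{3/4}\alpha^{-1}T^{-1/4},\qquad\text{so that}\quad r_1^q=\epsilon\,(T_\nu/T)^{\nu/4}.\tag{9}$$

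Then $\tau=c_l/\epsilon$, $\mathcal R_0=O(\epsilon)$, $\Gamma=O(1)$ and $r=O(r_1)$. Since $\beta^3T=c_l^3\alpha^2r_1^2$, condition (2) holds when $T\ge CT_\nu$.

Choose $k=\lceil N\epsilon^{2/q}\rceil$. We have $\log(2d)\le1/\epsilon$, $MN\ge\epsilon^{-2}/P$, and $1/N\le P\epsilon$ because $T\ge M$. These give $\tau^{-1}+\Xi=O(\epsilon^{\nu/q})$. With $K=(T/T_\nu)^{\nu/(4q)}$ we have $Kr_1=\epsilon^{1/q}$. Each term of (3) is then $O(\epsilon/K)$, and each term of (4) is $O(\epsilon)$.

For the last assertion, fix $K$ and take $k=\lceil\lambda N\rceil$ with $\lambda\in(0,1)$. After multiplying (3) by $\sqrt T$, its upper limit is $O(1/K+K\lambda^{\nu/2})$. Let $\lambda\to0$ and then $K\to\infty$. □

### B.5 Proof of Theorem 4.12

Sampling noise makes one coordinate fluctuate. The compressor synchronizes its residual with this fluctuation, and a cubic term in the loss turns the correlation into steady motion. The direction of motion encodes the training set.

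Let $\gamma\in(0,1]$ be the universal constant chosen in Step 1. Let $\kappa>0$ be small and $C_0\ge1/\kappa$. In this proof, $o(\cdot)$ refers to $\kappa\to0$, uniformly over all parameters satisfying the hypotheses. We fix $\kappa$ at the end. Define

$$\rho=\kappa\min\{\beta/\alpha,\tau^{-1/2}\},\qquad s=\kappa\min\{\sqrt{\beta/M},\tau^{-1/2}\},\qquad\varsigma=s\sqrt{M/\beta},$$

$$T_1=\lceil\gamma T/32\rceil,\qquad Z=\frac{\beta T_1s\rho}{2\sqrt\pi}\asymp\tau s\rho=\kappa^2r_*.$$

The hypotheses give $s\le\varsigma$ and

$$\tau^{-1},\ \beta,\ \rho,\ \varsigma,\ Z,\ \tau s^2,\ \tau\rho^2=o(1),\qquad Zs=o(\rho),\quad Z\rho=o(s),\quad\varsigma\rho=o(Z).\tag{10}$$

The last relation uses $\varsigma/(\tau s)=\sqrt{MT/\tau^3}$.

**Step 1: The losses.** Put $J=2MN$ and $D=12J$. The model is

$$x=(a,b,w,v,z)\in\mathbb R^2\times\mathbb R^J\times\mathbb R\times\mathbb R^D\times\mathbb R^D,\qquad x_0=0.$$

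For $\|z\|<1$, define

$$\begin{aligned}\Phi_0(w,v,z)&=\sup_{p,g}\Big\{pw+\langle g,v\rangle-\tfrac12p^2-\tfrac12\|g\|^2-p\langle g,z\rangle\Big\}\\&=\frac{\|v\|^2}2+\frac{(w-\langle v,z\rangle)^2}{2(1-\|z\|^2)}.\end{aligned}$$

This function is convex, as a supremum of affine functions. Its gradient is

$$\nabla\Phi_0=(p,\,g,\,-pg),\qquad\text{where}\quad w=p+\langle g,z\rangle,\quad v=g+pz.\tag{11}$$

To extend it, multiply $\Phi_0$ by a smooth radial cutoff that equals 1 up to radius $1/2$ and vanishes beyond radius $3/4$. Then add $C_1\psi(\|(w,v,z)\|)$, where $\psi$ is smooth, vanishes on $[0,1/4]$, and has $\psi''>0$ beyond $1/4$ and $\psi''=1$ beyond $1/2$. For a large universal $C_1$, the result $\Phi$ is convex and nonnegative. It grows quadratically and equals $\Phi_0$ on the ball of radius $1/4$. Its derivatives of orders two to four have universal bounds, since on the cutoff region it is a fixed smooth function of $w,\|v\|^2,\|z\|^2,\langle v,z\rangle$.

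Choose unit vectors $c_A\in\mathbb R^D$, one for each $A\subseteq[J]$, at pairwise distance at least 1. Normalized random sign vectors work with positive probability, because $4^Je^{-D/8}<1$. Let $\chi$ be a smooth radial bump with values in $[0,1]$, equal to 1 up to radius $1/8$ and zero beyond $1/4$. Fix $\gamma\in(0,1]$ with $\gamma\|\nabla^2\chi\|\le2$ everywhere. Let $\Psi$ be smooth and convex, zero on $(-\infty,0]$, positive on $(0,\infty)$ and affine on $[1,\infty)$. For $j\in[J]$, set

$$h_j(z)=Z^{2+\nu}\,\Psi\Big(\|z/Z\|^2+\gamma\sum_{A\not\ni j}\chi(z/Z-c_A)-1-\frac\gamma2\Big).$$

The bumps have disjoint supports. Hence $h_j$ is convex, and its $k$th derivative has norm $O(Z^{2+\nu-k})$ for $k=2,3,4$. For $\nu\le1$, its Hessian changes over a distance $\ell$ by $O(\min\{Z^\nu,Z^{\nu-1}\ell\})=O(\ell^\nu)$. For $\nu>1$, the same calculation shows that the third derivative is $(\nu-1)$-Hölder. The differences $h_j-h_{j'}$ vanish outside $\|z\|\le5Z/4$ and have bounded gradients.

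The segment $\{\lambda c_A:-1/2\le\lambda\le1+\gamma/8\}$ meets no bump other than the one at $c_A$. Therefore

$$\begin{aligned}h_j(\lambda Zc_A)&=0&&\text{if }j\in A,\ -\tfrac12\le\lambda\le1+\tfrac\gamma8,\\h_j(\lambda Zc_A)&\ge\Psi(\gamma/4)Z^{2+\nu}&&\text{if }j\notin A,\ |\lambda-1|\le\tfrac\gamma8.\end{aligned}\tag{12}$$

In the first case the gradient also vanishes, since $h_j\ge0$.

Choose unit vectors $\omega_1,\dots,\omega_M\in\mathbb R^2$ with sum zero, and let $\mathbf 1_j$ be the $j$th basis vector of $\mathbb R^J$. An example on worker $m$ is $(m,j)$ with $j$ uniform on $[J]$. Its loss is

$$f(x;m,j)=\tfrac12\|a+\omega_m\|^2+\tfrac12\|b-\mathbf 1_j\|^2+\Phi(w,v,z)-\varsigma(-1)^jw+h_j(z)+C_2,$$

where a universal $C_2$ makes it nonnegative. All the stated assumptions hold with universal constants. With $b^\star=J^{-1}\sum_j\mathbf 1_j$, the point $x^\star=(0,b^\star,0,0,0)$ minimizes $F$, and

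$$F(x)-F(x^\star)=\tfrac12\|a\|^2+\tfrac12\|b-b^\star\|^2+\Phi(w,v,z)+\frac1J\sum_jh_j(z).\tag{13}$$

**Step 2: The compressor.** Let $\rho_t=\min\{\rho,t\beta/8\}$, so that $\rho_t=\rho$ for $t\ge T_1$. Call an input $X=(X_a,X_b,X_w,X_v,X_z)$ *readable* if $X_a\ne0$, the block $X_b$ has exactly one negative entry $j$, and its entries sum to $-\beta(1-\beta)^t$ for an integer $t\ge0$. For such an input, put

$$A=\operatorname{supp}X_b,\qquad\omega=X_a/\|X_a\|,\qquad p=X_w/\beta+\varsigma(-1)^j.$$

With $\operatorname{sgn}(0)=1$, the proposed residual is

$$E(X)=\begin{cases}(\rho\omega,\,0,\,0,\,\rho\operatorname{sgn}(p)c_A,\,0)&\text{if }T_1\le t<2T_1,\\(\sqrt2\rho_{t+1}\omega,\,0,\,0,\,0,\,0)&\text{otherwise.}\end{cases}$$

Set $\mathcal C(X)=X-E(X)$ if $X$ is readable and $\|E(X)\|\le(1-\alpha)\|X\|$. Otherwise set $\mathcal C(X)=X$. This deterministic map is $\alpha$-contractive of every order.

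**Step 3: A scalar system.** Let $\epsilon_t$ be the average of $(-1)^j$ over the labels drawn in round $t$. Start the following system from zero:

$$w_{t+1}=w_t-\beta p_t+\beta\varsigma\epsilon_t,\qquad\hat v_{t+1}=\hat v_t-\beta g_t,\qquad z_{t+1}=z_t+\beta p_tg_t.$$

Here $\tilde z_t$ is $z_t$ clipped to $[-2Z,2Z]$, and $p_t,g_t,e_{t+1}$ are defined by

$$w_t=p_t+\tilde z_tg_t,\qquad\hat v_t+e_t=g_t+\tilde z_tp_t,\qquad e_{t+1}=\rho\operatorname{sgn}(p_t)\mathbf 1\{T_1\le t<2T_1\}.$$

Step 5 identifies this system with the algorithm. We compare it with the linear recursion $w^0_{t+1}=(1-\beta)w^0_t+\beta\varsigma\epsilon_t$, $w_0^0=0$.

Let $\mu_m$ be the mean of $(-1)^j$ over worker $m$'s data, and let $\mu=M^{-1}\sum_m\mu_m$. We have $\mathbb E\mu_m^2=1/N$ and $\mathbb E(\varsigma\mu)^2=s^2/(\beta N)$. With probability $1-o(1)$, the data therefore satisfy $M^{-1}\sum_m\mu_m^2=o(1)$ and $\varsigma|\mu|=o(s)$. Condition on such data.

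Then $|w_t^0|\le\varsigma$, $\|w_t^0\|_{L^2}=O(s)$ and $\|w^0_{t+1}-w^0_t\|_{L^2}=O(\sqrt\beta s)$. For $t\ge T_1$, the variable $w^0_t$ has mean $o(s)$ and variance

$$s^2\,\frac{1-(1-\beta)^{2t}}{2-\beta}\Big(1-\frac1M\sum_m\mu_m^2\Big)=\big(\tfrac12+o(1)\big)s^2.$$

It is a sum of independent terms bounded by $\beta\varsigma/M=o(s)$. Lindeberg's theorem and the second-moment bound give $\mathbb E|w^0_t|=(1+o(1))s/\sqrt\pi$.

Changing one drawn sign changes $\beta\sum_{T_1\le t<2T_1}|w_t^0|$ by at most $2\beta\varsigma/M$. By the Efron–Stein inequality, this sum has variance $O(\tau s^2)$. Its mean is of order $\tau s$, so with probability $1-o(1)$,

$$\rho\beta\sum_{T_1\le t<2T_1}|w_t^0|=(2+o(1))Z.\tag{14}$$

The recursions can also be written as

$$w_{t+1}-w^0_{t+1}=(1-\beta)(w_t-w^0_t)+\beta\tilde z_tg_t,\qquad\hat v_{t+1}=(1-\beta)\hat v_t-\beta(e_t-\tilde z_tp_t).$$

Let $\|\cdot\|_*$ be the maximum over $t\le T$ of either the $L^2$ or the $L^\infty$ norm. These equations give

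$$\|w-w^0\|_*\le2Z\|g\|_*,\quad\|p-w^0\|_*\le4Z\|g\|_*,\quad\|\hat v\|_*\le\rho+2Z\|p\|_*,\quad\|g\|_*\le2\rho+4Z\|p\|_*.$$

Solving these inequalities and using (10),

$$\|g_t\|_{L^2},\ \|\hat v_t\|_{L^2}=O(\rho),\qquad\|p_t-w^0_t\|_{L^2}=o(s),\tag{15}$$

$$|w_t|,\ |p_t|=O(\varsigma),\qquad|g_t|,\ |\hat v_t|=O(\rho+Z\varsigma)\quad\text{surely}.\tag{16}$$

**Step 4: The drift.** Expanding one step gives

$$w_{t+1}\hat v_{t+1}-w_t\hat v_t=-(2-\beta)\beta p_tg_t+\beta p_te_t-\beta\tilde z_t(p_t^2+g_t^2)+\beta\varsigma\epsilon_t\hat v_{t+1}.$$

Summation yields the identity

$$(2-\beta)z_t=\beta\sum_{i<t}p_ie_i-w_t\hat v_t-\beta\sum_{i<t}\tilde z_i(p_i^2+g_i^2)+\beta\varsigma\sum_{i<t}\epsilon_i\hat v_{i+1}.\tag{17}$$

For each of the last three terms, the maximum absolute value over $t\le T$ has expectation $o(Z)$.

- By (16), $|w_t\hat v_t|=O(\varsigma\rho+Z\varsigma^2)$.
- By (15), the next term contributes $O(Z\tau(s^2+\rho^2))$.
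- The variable $\hat v_{i+1}$ is $\mathcal F_i$-measurable. Write $\epsilon_i=(\epsilon_i-\mu)+\mu$. Doob's inequality bounds the martingale part by $O(\beta\varsigma\rho\sqrt{T/M})=O(\sqrt\tau s\rho)$. The remaining part is $O(\tau\varsigma|\mu|\rho)=o(\tau s\rho)$.

For $T_1<i\le2T_1$, we have

$$\big|p_ie_i-\rho|w^0_{i-1}|\big|\le\rho|p_i-p_{i-1}|+\rho|p_{i-1}-w^0_{i-1}|,$$

whose expectation is $o(\rho s)$. Up to a uniform error of expectation $o(Z)$, the first term of (17) is thus a partial sum of the nonnegative terms in (14). Markov's inequality shows that, with probability $1-o(1)$,

$$-o(1)\le z_t/Z\le1+o(1)\ \text{ for all }t\le T,\qquad z_t/Z=1+o(1)\ \text{ for }2T_1<t\le T.\tag{18}$$

Since $2T_1/T=\gamma/16+o(1)$, the time average satisfies $|\bar z_T/Z-1|\le\gamma/8$.

**Step 5: The actual run.** Let $A^*$ be the set of training labels. Every example is drawn before round $T_1$ with probability at least $1-MNe^{-T_1/N}=1-o(1)$. On this event and (18), we show by induction that every proposed residual is accepted and that

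$$x_t=\big(0,\ b_t,\ w_t,\ (\hat v_t+e_t)c_{A^*},\ z_tc_{A^*}\big).$$

The $b$-block is transmitted exactly, so $b_{t+1}=(1-\beta)b_t+\beta\operatorname{avg}\mathbf 1_j$. Thus $b_t$ is nonnegative, has total mass $1-(1-\beta)^t$, and has as its support the labels drawn so far. A worker drawing $j$ has $X_b=\beta(b_t-\mathbf 1_j)$. The compressor reads $t$ and $j$ correctly, and reads $A=A^*$ once $t\ge T_1$.

The $a$-inputs and $a$-residuals are common positive multiples of $\omega_m$, so they average to zero. By (16) and (18), the triple $(w,v,z)$ lies where $\Phi=\Phi_0$, and clipping is inactive. By (12), the training penalties have zero gradient. Equation (11) then shows that the compressor reads $p_t$ and that the remaining blocks follow the scalar system.

It remains to check acceptance. If the previous residual lay entirely in the $a$-block, then $\|X\|\ge\sqrt2\rho_t+\beta$. Otherwise $\|X_a\|=\rho+\beta$ and $\|X_v\|\ge\rho-\beta/4$, because $|g_t|\le1/4$. In both cases $\|X\|\ge\sqrt2(\rho_t+3\beta/8)$. Since $\alpha\le1/2$ and $\alpha\rho\le\beta/16$,

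$$(1-\alpha)\|X\|\ge\sqrt2(\rho_t+\beta/8)\ge\sqrt2\rho_{t+1}=\|E(X)\|.$$

This completes the induction.

Fix $\kappa$ so small that all the above events hold together with probability at least $1/2$. At least half of the labels lie outside $A^*$. Equations (12) and (13) give

$$\mathbb EF(\bar x_T)-F(x^\star)\ge\tfrac14\Psi(\gamma/4)Z^{2+\nu}\ge c_0r_*^{2+\nu}.$$

Without compression, $a,v,z$ stay at zero and $w_t=w_t^0$. Summing the linear recursions shows that $\bar w_T$ and $\bar b_T$ lie within $1/\tau$ of the averages of $\varsigma(-1)^j$ and $\mathbf 1_j$ over all draws. These averages have mean squared error at most $1/(MN)+1/(MT)$. Since $T\ge N$, equation (13) gives the uncompressed bound and proves (a).

For (b), take $D=2^J$, let the $c_A$ be the coordinate vectors, and use

$$h_j(z)=\Big(1+\sum_{A\not\ni j}z_A^2\Big)^{1/2}-1.$$

This function is convex, and its first four derivatives have universal bounds. It satisfies (12) with a lower bound of order $Z^2$. The rest of the proof is unchanged. □

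### B.6 Proof of Corollary 4.13

Write $\beta=\lambda\sqrt{M/T}$, so that $\tau=\lambda\sqrt{MT}$.

Suppose first that $\lambda\le\Pi^{-1/11}$. Put $\tau'=\max\{\tau,1\}$ and use the one-dimensional loss $(x-1)^2/(4\tau')$, with $x_0=0$ and no compression. All iterates are at most $1/2$. The excess risk is at least $1/(16\tau')\ge\Pi^{1/11}/(16\sqrt{MT})$.

Otherwise $\tau\ge(MT)^{5/11}$, so the hypotheses of Theorem 4.12 hold for large $N$. With $r_1$ from (9),

$$r_*^2=\min\{1,\lambda^3r_1^2\}\min\{1,\lambda^2\}\ge\Pi^{-5/11}\min\{1,r_1^2\}.$$

Since $q\le4$ and $\min\{1,r_1^q\}=\Pi/\sqrt{MT}$, we obtain $r_*^q\ge\Pi^{1/11}/\sqrt{MT}$. Theorem 4.12(a) completes the proof. □
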